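\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\non}{{\sim}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\ov}{\mathrm{ov}}

\begin{document}

\title{How Much Specificity Can a Defeasible Logic Prove?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Maher has delimited the defeasible logics by the form of their inference rules:
finitely many tags, and first-order conditions that consult the proof only through membership tests.
We show that this form obstructs specificity, the principle that a rule about penguins overrides a rule about birds.
If such a logic never takes sides in a Nixon diamond then, for every $\varepsilon>0$,
there is an inheritance theory whose conflicts are all Tweety triangles
and in which no proof settles more than a fraction $\varepsilon$ of them.
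No such logic derives a conjunction exactly when specificity supports every conjunct,
and none derives exactly the literals common to all extensions of a theory.
The logics may be unstable, may count, and may use arbitrary arithmetic;
their pre-defined sets must be stratified closures of stable logics.
No complexity assumption is used.
The results rest on a direct-sum theorem for nondeterministic branching programs that verify reachability.
\end{abstract}

\section{Introduction}

A defeasible logic reasons with rules that have exceptions,
so it must say what happens when two rules disagree.
One of the oldest answers is \emph{specificity} \cite{Poole85,HTT90}.
Birds fly and penguins do not, and the second rule prevails because penguins are birds.
Quakers are pacifists and Republicans are not, and neither rule prevails because neither class contains the other.
These two patterns are known as the Tweety triangle and the Nixon diamond.

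Nute's logics can derive priorities between rules in this way \cite{Nute94}.
In many later logics \cite{ABGM01,BAGM10,sdl} the priorities are part of the input,
and inference is very efficient \cite{Maher01}.
Maher \cite{Maher24} abstracted from these logics an umbrella notion of defeasible logic.
A proof is a sequence of tagged literals, there are finitely many tags,
and each step is licensed by a first-order condition on the theory and on the conclusions already drawn.
Within this class he singled out the well-behaved logics.
These are, in particular, \emph{stable}: drawing one conclusion never prevents another.

It is natural to ask whether specificity is absent from the later logics by choice or by necessity.
Computational complexity does not give the answer.
On the theories we consider, specificity is decidable in quadratic time,
while the umbrella class contains logics that guess and logics that use uncomputable arithmetic.
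Nor is it enough to observe that a long triangle and a long diamond look alike locally.
An unstable logic can select one literal and trace its superclasses,
and under single inheritance it can settle every triangle in one proof.

In this paper we show that the omission is necessary.
Our results concern logics whose conditions read the proof only through membership tests
and whose pre-defined sets are stratified closures of stable logics.
They assume nothing about coherence, strong negation, or the stability of the logic itself.
For this class we prove the following.
\begin{itemize}
\item
If a logic never settles a Nixon diamond, there are theories, all of whose conflicts are Tweety triangles,
in which each proof settles an arbitrarily small fraction of the conflicts (Theorem~\ref{thm:main}).
For a stable logic the same is true of all its consequences together.
\item
No logic derives a conjunction exactly when specificity supports every conjunct.
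No logic derives exactly the literals that lie in every extension,
even on acyclic theories with fewer extensions than rules (Theorem~\ref{thm:single}).
\item
There is an unstable logic for which no logic in the class proves exactly its failures (Corollary~\ref{cor:neg}).
\end{itemize}

The reason is that a proof remembers only a bounded number of bits about each literal,
and changes them a bounded number of times.
We use this to turn a logic into a nondeterministic branching program.
The main technical result, Theorem~\ref{thm:sum}, is a direct-sum theorem for such programs.
On layered graphs of fixed depth and large width $n$, a program with $o(n\log n)$ bits of memory
that certifies many reachability queries can save only a constant factor, independent of the depth,
over retracing a path for each query.

The closest earlier limit on defeasible reasoning is due to Schlechta \cite{Schlechta93},
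following his work with Makinson on floating conclusions \cite{MS91}.
He showed that a directly skeptical evaluation of inheritance networks with finitely many truth values
cannot capture the intersection of extensions.
Our result on extensions uses rules with two premises, which those networks lack,
but it covers inference that is global, nondeterministic and able to count.
On the technical side, cutting a computation into segments and splicing two computations
is a standard method for branching programs \cite{BRS93,BJS01,Ajtai02,BSSV03}.
Those papers apply it to problems such as quadratic forms and element distinctness.
What we add is a bound on the work that a segment can share among paths in a graph,
and the reduction from proofs to programs.
Lower bounds for reachability oracles \cite{Patrascu11} concern the cost of answering one query from a data structure,
whereas a proof may work on all queries together.

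Section~\ref{sect:DL} fixes the class of logics.
Section~\ref{sect:spec} formulates specificity and shows how far instability can go towards it.
Section~\ref{sect:check} relates proofs to branching programs and proves the direct-sum theorem.
Section~\ref{sect:limits} derives the limits on defeasible logics and examines their hypotheses,
and Section~\ref{sect:conc} lists some open questions.

\section{Defeasible Logics} \label{sect:DL}

We follow \cite{Maher24}, making definite two matters that are left partly open there:
the terms allowed in conditions, and the pre-defined sets.

\subsection{Theories and Proofs}

A \emph{defeasible theory} $D=(F,R,>)$ has a finite set $F$ of facts, a finite set $R$ of labelled rules,
and an acyclic superiority relation $>$ on $R$.
Facts are propositional literals, and $\non q$ is the complement of the literal $q$.
A rule $r$ has a finite set $A(r)$ of literals as its body and a literal as its head.
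It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$).
We write $R[q]$ for the rules with head $q$.

We regard $D$ as a finite structure whose elements are its rules and the literals over its atoms.
Unary relations identify the atoms, the facts and the three kinds of rule.
Binary relations express complement, head, membership in a body, and superiority.

A \emph{defeasible logic} has finitely many \emph{tags}, where $+d$ and $-d$ count as different tags.
A \emph{conclusion} is a tag followed by a literal.
Each tag $\pm d$ has one inference rule,
\begin{center}
$\pm d\,q$ may be appended to $P$ if $C$.
\end{center}
The \emph{condition} $C$ is a first-order formula over $D$ with free variable $q$.
It may test whether a conclusion belongs to $P$ or to a pre-defined set, and these tests may be negated.
It may also use cardinalities of definable sets, quantifiers over natural numbers,
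and arbitrary functions and relations on numbers.
Comparisons of definable sets are first-order abbreviations.

A \emph{proof} from $D$ is a finite sequence built from the empty sequence by the inference rules.
A \emph{consequence} of $D$ is a conclusion that occurs in some proof.
A logic is \emph{stable} if every condition that holds for a proof $P$
also holds for each proof that has $P$ as a subsequence.
In a stable logic the concatenation of two proofs is a proof, so one proof contains all consequences.

As in Maher's definition of an applicability condition, membership tests are the only access to $P$.
Some of his examples read positions in $P$ or count repetitions, and we do not cover those.
Thus a condition depends only on the set of conclusions in $P$, and repetitions can be deleted from any proof.

\subsection{Closures}

Arbitrary pre-defined sets would make every consequence relation definable.
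We require each one to be a \emph{closure}:
the set of consequences, with specified tags, of a stable logic\footnote{
Closures are described in \cite{Maher24} both through proofs and as least closed sets,
with the warning that they can be ill-defined without stability.
We use the description through proofs.}.
That logic may use closures in turn, but the references must be stratified, that is, finite and not circular.
From now on ``defeasible logic'' has this meaning.
The class contains $\DL(\partial)$ \cite{ABGM01}, the logics of \cite{BAGM10}, $\DL(\partial_{||})$ \cite{sdl},
and every well-behaved logic of \cite{Maher24} whose conditions are in the above language.

Once instability is allowed, closures add nothing.

\begin{proposition} \label{prop:closure}
For every defeasible logic $L$ there is a defeasible logic $L'$, with further tags and no pre-defined sets,
such that the proofs of $L$ are exactly the sequences obtained from proofs of $L'$
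by deleting the conclusions with the further tags.
\end{proposition}
\begin{proof}
List the stable logics whose closures are used, directly or indirectly, as $L_1,\ldots,L_s$,
so that each refers only to earlier ones, and put $L_{s+1}=L$.
Rename the tags of $L_1,\ldots,L_s$ so that all $s+1$ sets of tags are disjoint.
Replace each test on a closure by the corresponding test on $P$,
or by $\mi{false}$ if the tag is not one of those specified for that closure.
Let $\mi{Sat}_i$ be the sentence saying that every conclusion of $L_i$ whose rewritten condition holds is already in $P$.
The logic $L'$ has all the rewritten rules,
with $\mi{Sat}_1\wedge\cdots\wedge\mi{Sat}_{i-1}$ conjoined to the conditions of $L_i$.

We show by induction on $i\le s$ that, whenever $\mi{Sat}_1,\ldots,\mi{Sat}_i$ hold for a proof of $L'$,
its subsequence $X$ of $L_i$-conclusions consists of exactly the consequences of $L_i$.
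Each member of $X$ was appended while $\mi{Sat}_1,\ldots,\mi{Sat}_{i-1}$ held,
and at such times the rewritten conditions agree with the original ones.
So $X$ is a proof of $L_i$.
Let $Q;c$ be a proof of $L_i$ such that every member of $Q$ is in $X$.
By stability $X;Q;c$ is a proof.
Since $X;Q$ and $X$ have the same members, $c$ may be appended to $X$, and $\mi{Sat}_i$ gives $c\in X$.
Hence $X$ contains every consequence.

It follows that the $L$-conclusions in a proof of $L'$ form a proof of $L$.
Conversely, we can apply the rules of $L_1,\ldots,L_s$ in turn until nothing new is obtained,
and then append any proof of $L$.
Later steps do not affect $\mi{Sat}_i$, which mentions only tags of $L_1,\ldots,L_i$.
\qed
\end{proof}

\subsection{Locality}

A condition without pre-defined sets is evaluated on a theory $D$, a set $X$ of conclusions and a literal $q$.
We regard $(D,X,q)$ as the structure $D$ with one more unary relation for each tag, and one for $\{q\}$.
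Two elements are adjacent if a binary relation holds between them.
The \emph{$\ell$-ball} of an element is the substructure induced by the elements within distance $\ell$ of it,
with that element distinguished.

We use the Hanf locality of first-order logic with counting and arbitrary arithmetic,
proved by Libkin \cite{Libkin00} (see also \cite[Chapter~8]{Libkin04}).
The following special case is enough.

\begin{proposition}[\cite{Libkin00}] \label{prop:hanf}
For every condition $C$ without pre-defined sets there is $\ell\geq1$ with the following property.
If $(D,X,q)$ and $(D',X',q')$ have the same elements, and every element has isomorphic $\ell$-balls in the two structures,
then $C$ has the same truth value in both.
\end{proposition}

Any larger $\ell$ also works, so one value serves for all the conditions of a logic.

\section{Specificity} \label{sect:spec}

Accounts of specificity differ on complicated examples.
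We use only conflicts of the two simplest kinds.

\begin{definition}
An \emph{inheritance theory} is a defeasible theory with empty superiority relation, whose facts are atoms,
and whose rules are as follows.
\begin{itemize}
\item
The strict rules have the form $x\rightarrow x'$, for atoms $x$ and $x'$, and form an acyclic graph, the \emph{taxonomy}.
\item
The other rules form one or more pairs $p\Rightarrow\neg f$, $b\Rightarrow f$, called \emph{conflicts}.
Here $p$ is a fact that heads no rule, $b$ is reachable from a fact in the taxonomy, and $f$ occurs nowhere else.
The atoms $p$, $b$, $f$ of all the conflicts are distinct.
\end{itemize}
A conflict is a \emph{Tweety triangle} if the taxonomy has a path from $p$ to $b$,
and a \emph{Nixon diamond} otherwise.
If the conflicts of $D$ concern $f_1,\ldots,f_s$, then $D^\wedge$ is $D$ with the additional rule
$\neg f_1,\ldots,\neg f_s\rightarrow g$, where $g$ is a new atom.
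\end{definition}

The letters stand for penguin, bird and flies.
Both rules of a conflict are applicable.
In a triangle the rule for $\neg f$ is strictly more specific, and in a diamond the two rules are incomparable.
So specificity supports $\neg f$ exactly in the triangles,
and it supports $g$ in $D^\wedge$ exactly when every conflict is a triangle\footnote{
Rational closure \cite{LM92}, with the strict rules taken as classical constraints, gives the same answers.
The rules $p\Rightarrow\neg f$ of the triangles have rank $1$, all other defeasible rules have rank $0$,
and the conjunction of the facts has rank $1$.}.

\begin{definition}
Fix a tag $+d$ of a defeasible logic.
A proof \emph{settles} a conflict if it contains $+d\,\neg f$.
The tag is \emph{skeptical} if no proof from an inheritance theory settles a Nixon diamond.
\end{definition}

The tag $+\partial$ of $\DL(\partial)$ is skeptical, but without priorities it settles no conflict at all.
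Unstable logics do better, because they can reason from a hypothesis.

\begin{example} \label{ex:hyp}
Consider the logic with the following four conditions.
\begin{description}
\item[$+\mi{hyp}\,q$:]
$q\in F$, $R[q]=\emptyset$, and $P$ contains no $+\mi{hyp}$ conclusion.
\item[$+\mi{isa}\,q$:]
$+\mi{hyp}\,q\in P$, or some strict rule $r\in R[q]$ has $+\mi{isa}\,x\in P$ for all $x\in A(r)$.
\item[$+\mi{tri}\,q$:]
there are rules $x\Rightarrow q$ and $x'\Rightarrow\non q$ with $+\mi{hyp}\,x\in P$ and $+\mi{isa}\,x'\in P$.
\item[$+\mi{dia}\,q$:]
no new $+\mi{isa}$ conclusion may be appended, and there are rules $x\Rightarrow q'$ and $x'\Rightarrow\non q'$
with $+\mi{hyp}\,x\in P$ and $+\mi{isa}\,x'\notin P$.
\end{description}
Apply it to an inheritance theory $D$, or to $D^\wedge$.
A proof has at most one hypothesis, and $+\mi{isa}$ can mark exactly the atoms reachable from it.
If the hypothesis is the atom $p$ of a conflict, the last two conditions test whether $b$ is reachable or not.
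If it is the atom $b$, then $b$ heads no rule and the conflict is a diamond.
Hence $+\mi{tri}\,\neg f$ is a consequence exactly for the triangles,
and $+\mi{dia}\,q$ is a consequence exactly when some conflict is a diamond.
\end{example}

This logic needs a separate proof for each triangle, so it cannot go on to infer $g$.
When the taxonomy is a forest, the work can be shared.

\begin{proposition} \label{prop:forest}
There is a defeasible logic with a skeptical tag $+d$ such that,
for every inheritance theory in which each atom is the body of at most one strict rule,
some proof settles all the Tweety triangles.
\end{proposition}
\begin{proof}
Call $x$ \emph{active} if $+\mi{in}\,x\in P$ and $+\mi{out}\,x\notin P$.
Call it \emph{current} if, in addition, there is no rule $x'\rightarrow x$ with $x'$ active.
The conditions are as follows.
\begin{description}
\item[$+\mi{in}\,q$:]
$+\mi{in}\,q\notin P$, and either nothing is active or there is a rule $q\rightarrow x$ with $x$ current.
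\item[$+\mi{out}\,q$:] $q$ is current.
\item[$+d\,q$:]
there are rules $x\Rightarrow q$ and $x'\Rightarrow\non q$ with $x$ current and $x'$ active.
\end{description}
By induction on proofs from an inheritance theory, the active literals form a directed path, possibly empty.
Since the taxonomy is acyclic, the first element of this path is the only current literal.
So only triangles are settled.
If the taxonomy is a forest, a depth-first traversal from the roots makes each atom current in turn,
with all the atoms reachable from it active.
Each triangle can be settled when its atom $p$ is current.
\qed
\end{proof}

Thus a limit on specificity must use multiple inheritance,
and it must rule out every way of sharing work between conflicts.

\section{What can a proof check?} \label{sect:check}

We define a family of reachability problems, show that a defeasible logic can treat them only as
a small branching program does, and then bound what such a program can certify.

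\subsection{Networks and Wirings}

Let $m\geq2$ and $n\geq1$, and write $[n]$ for $\{1,\ldots,n\}$.
A \emph{network} $\pi$ consists of $m^2$ permutations $\pi_{j,a}$ of $[n]$, for $j,a\in[m]$.
We view it as a directed multigraph with vertices $(j,i)$, for $0\le j\le m$ and $i\in[n]$.
The \emph{edge} $e_{j,a,i}$ has \emph{level} $j$ and \emph{label} $a$,
and goes from $(j-1,i)$ to $(j,\pi_{j,a}(i))$.

There are $m^2n$ \emph{queries} $y_{a,c,i}$, for $a,c\in[m]$ and $i\in[n]$.
The \emph{source} of $y_{a,c,i}$ is $(0,i)$.
Its \emph{route} is the path of $m$ edges from the source
that uses label $a$ at odd levels and label $c$ at even levels\footnote{
Alternating between two directions, so that paths overlap little, is an idea of Hesse \cite{Hesse03}.}.

A \emph{wiring} $\omega$ is a network together with $m^2$ further permutations $\tau_{a,c}$ of $[n]$.
It gives the query $y_{a,c,i}$ the \emph{target} $(m,\tau_{a,c}(i))$.
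A query is \emph{true} in $\omega$ if the network has some directed path from its source to its target.
In the \emph{exact wiring} $\omega(\pi)$ of a network $\pi$, the target of each query is the end of its route.
All queries are true in an exact wiring.

Edges and queries are together called \emph{wires}.
They fall into $2m^2$ \emph{bundles} of $n$ wires, one bundle for each permutation in a wiring.
We write $\omega_\beta$ for the permutation of the bundle $\beta$, and $(\beta,i)$ for the wire in $\beta$ with index $i$.
An \emph{assertion} is a statement $\omega_\beta(i)=i'$, and it \emph{mentions} the wire $(\beta,i)$.

\begin{definition}
A (nondeterministic) \emph{branching program} has a finite set of states, a start state,
and transitions between states, each carrying at most one assertion.
A \emph{run} on $\omega$ is a finite walk from the start state all of whose assertions hold in $\omega$.
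Its \emph{cost} is the number of assertions on it, counting repetitions.

A \emph{verifier} is a branching program in which each state \emph{certifies} a set of queries.
A run certifies what its last state certifies.
The verifier is \emph{sound} if, for every wiring $\omega$, runs on $\omega$ certify only queries that are true in $\omega$.
\end{definition}

\subsection{Proofs as Runs}

A \emph{scheme} is a theory $B$ with empty superiority relation in which two atoms
$\mi{left}(\beta,i)$ and $\mi{right}(\beta,i)$ are chosen for each bundle $\beta$ and each $i\in[n]$.
Given $\ell\geq1$ and a wiring $\omega$, the theory $B_\ell[\omega]$ is obtained by adding,
for each wire $(\beta,i)$, the chain of strict rules
\[
\mi{left}(\beta,i)\rightarrow x^1_{\beta,i}\rightarrow\cdots\rightarrow x^\ell_{\beta,i}
\rightarrow z^\ell_{\beta,i'}\rightarrow\cdots\rightarrow z^1_{\beta,i'}\rightarrow\mi{right}(\beta,i')
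\]
where $i'=\omega_\beta(i)$ and the atoms $x$ and $z$ are new.
When $\beta$ is a bundle of queries, all these arrows are reversed.

The middle rule of the chain is its \emph{connector}, and has the rule label $(\beta,i)$.
On each side of it lies a \emph{port}, consisting of $\ell$ new atoms, their complements, and $\ell$ rules.
The two ports are \emph{mates} in $\omega$.
There are $4m^2n$ ports.
The elements of $B_\ell[\omega]$ do not depend on $\omega$, and only the attachment of the connectors varies.

Locality has long been used to show that a formula cannot notice an exchange of edges \cite{FSV95}.
Here the colouring changes at each step of a proof,
and we use locality to account for what each step can learn.

\begin{proposition} \label{prop:sim}
For every defeasible logic there are $k,\ell\geq1$ such that the following holds for all $m$, $n$ and schemes $B$.
Let $\lambda$ be the number of literals of the theories $B_\ell[\omega]$.
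There is a branching program with at most $4^{k\lambda}$ states, each labelled by a set of conclusions,
such that for every wiring $\omega$:
\begin{enumerate}
\item every run on $\omega$ has cost at most $8k\ell m^2n$;
\item a set labels the last state of some run on $\omega$
iff it is the set of conclusions of some proof from $B_\ell[\omega]$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:closure} we may assume that there are no pre-defined sets,
and delete the further tags from the labels at the end.
Let $k$ be the number of tags, and take $\ell$ from Proposition~\ref{prop:hanf}.

The \emph{pattern} of a port under a set $X$ of conclusions records which tags $X$ gives
to each of its $2\ell$ literals, the literals being identified by superscript and sign.
A state is a pair $(X,\mu)$, labelled by $X$, where $\mu$ assigns a pattern to each port.
A wiring \emph{fits} $(X,\mu)$ if, for every port $h$, the mate of $h$ has pattern $\mu(h)$ under $X$.
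Each of $X$ and $\mu$ is described by at most $k\lambda$ bits, which gives the bound on states.

We claim that a condition has the same value on $(B_\ell[\omega],X,q)$ and $(B_\ell[\omega'],X,q)$,
provided that $\omega$ and $\omega'$ both fit $(X,\mu)$ and,
if $q$ lies in a port, they give that port the same mate.

To see this, consider an element $x$.
Its distance from the nearest connector does not depend on the wiring.
If that distance exceeds $\ell$, the two $\ell$-balls of $x$ are identical.
Otherwise each ball lies within distance $2\ell$ of a connector, and so inside that connector and its two ports.
Let $h$ be the port containing $x$ or, if $x$ is a connector, the port on its $\mi{left}$ side.
If $h$ has the same mate in both wirings, the balls are again identical.
If not, then $q$ lies in neither $h$ nor either of its mates, and both mates have pattern $\mu(h)$,
so the balls are isomorphic.
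The claim follows from Proposition~\ref{prop:hanf}.

The start state has $X=\emptyset$ and all patterns empty.
For a state $(X,\mu)$ and a conclusion $c\notin X$ about a literal $q$, we include the following transitions.
\begin{itemize}
\item
Suppose $q$ lies in no port.
There is a transition to $(X\cup\{c\},\mu)$, with no assertion,
if the condition for $c$ holds on $X$ for some wiring that fits $(X,\mu)$.
\item
Suppose $q$ lies in the port $h$.
For each possible mate $h'$ of $h$, consider the assertion that $h$ and $h'$ are mates.
There is a transition with this assertion
if the condition for $c$ holds on $X$ for some wiring that fits $(X,\mu)$ and satisfies the assertion.
It leads to $(X\cup\{c\},\mu')$, where $\mu'(h')$ is the pattern of $h$ under $X\cup\{c\}$
and $\mu'$ agrees with $\mu$ elsewhere.
\end{itemize}
By induction, $\omega$ fits every state of a run on $\omega$.
By the claim, such a run can be extended by a transition for $c\notin X$
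exactly when the condition for $c$ holds on $X$ in $B_\ell[\omega]$.
So runs on $\omega$ correspond to proofs without repetitions, which gives part 2.
A run makes at most one assertion for each of the $k\cdot2\ell\cdot4m^2n$ conclusions about literals in ports,
which gives part 1.
\qed
\end{proof}

\subsection{Overlap}

Each edge lies on exactly $m$ routes, so a verifier might hope to check many routes at once.
We now show that, in a typical network, a small set of wires offers little opportunity to do so.

Fix $m$.
Put $\eta=(m+1)^{-2}$, and choose $\delta\in(0,1)$ with $3(m+1)2^m\delta^\eta\le\frac12$.
A network is \emph{sparse} if every set $W$ of at most $\delta n$ vertices spans at most $(1+\eta)|W|$ edges.
The next lemma is the usual first-moment estimate for random graphs.

\begin{lemma} \label{lem:sparse}
The fraction of networks that are sparse tends to $1$ as $n\rightarrow\infty$.
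\end{lemma}
\begin{proof}
Choose the permutations uniformly and independently, and let $1\le w\le\delta n$.
There are at most $(3(m+1)n/w)^w$ sets $W$ of $w$ vertices.
At most $mw$ edges start in $W$, and they have at most $2^{mw}$ subsets.
A random permutation maps $s$ given points into a given set of at most $w$ points with probability at most $(w/n)^s$.
So any given set of more than $(1+\eta)w$ edges ends entirely in $W$ with probability at most $(w/n)^{(1+\eta)w}$.
The probability that the network is not sparse is therefore at most
\[
\sum_{1\le w\le\delta n}\bigl(3(m+1)2^m(w/n)^\eta\bigr)^w .
\]
The term for $w$ is at most $2^{-w}$, and it tends to $0$ for each fixed $w$.
Hence the sum tends to $0$.
\qed
\end{proof}

Given a network, the \emph{track} of a query is its route, and the track of an edge is the edge itself.
Let $V_e$ be the set of wires whose tracks contain the edge $e$.
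If $e=e_{j,a,i}$, then $V_e$ consists of $e$ and one query $y(e,c)$ for each $c\in[m]$.
This query is in the bundle of $\tau_{a,c}$ if $j$ is odd, and of $\tau_{c,a}$ if $j$ is even.
It is found by following the labels back from $(j-1,i)$,
so $y(e,c)$ depends only on the permutations at levels below $j$.

Two distinct tracks cannot share edges at two consecutive levels.
Such edges determine both labels of a route, and then either edge determines the query.

The \emph{overlap} of a set $Y$ of wires is
\[
\ov(Y)=\sum_e\max(|Y\cap V_e|-1,\,0).
\]
The set of all wires has overlap $m^3n$, which is $m/2$ times its size.
For small sets the factor does not depend on $m$.

\begin{lemma} \label{lem:overlap}
In a sparse network, every set $Y$ of at most $\delta n/(m+1)$ wires has $\ov(Y)\le8|Y|$.
\end{lemma}
\begin{proof}
Let $H$ be the union of the tracks of $Y$, viewed as an undirected multigraph.
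Both sides of the inequality are additive over the components of $H$, so we may assume that $H$ is connected.
It has $w\le(m+1)|Y|\le\delta n$ vertices.
By sparseness, a spanning tree of $H$ omits at most $\eta w+1$ edges.

Each edge lies on at most $m+1$ tracks of $Y$, and also on at most $|Y|$.
Using the second bound for one omitted edge and the first for the rest,
the number of incidences between tracks of $Y$ and omitted edges is at most
$\eta w(m+1)+|Y|\le2|Y|$.
So the omitted edges contribute at most $2|Y|$ to $\ov(Y)$.
Deleting them cuts the tracks into at most $3|Y|$ paths in the tree, which we call \emph{pieces}.

Root the tree, and call the vertex of a piece nearest to the root its \emph{top}.
List the pieces in order of nondecreasing depth of their tops.
Suppose that an edge $e$ of a piece $\sigma$ also lies on an earlier piece $\sigma'$.
Then $\sigma$ and $\sigma'$ come from different tracks.
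Both tops are on the path from $e$ to the root, and the top of $\sigma'$ is at least as high as that of $\sigma$.
So both pieces contain the whole path that starts with $e$ and ends at the top of $\sigma$.
If this path had two or more edges, the tracks would share edges at consecutive levels.
Hence $e$ is incident with the top of $\sigma$.

Thus each piece has at most two edges that lie on earlier pieces,
and the tree edges contribute at most $6|Y|$ to $\ov(Y)$.
\qed
\end{proof}

\subsection{A Direct-Sum Theorem}

On an exact wiring, a verifier can certify a query with $m+1$ assertions, by following its route and checking its target.
Doing this for one query after another needs only $2^{O(n)}$ states.
The next theorem shows that this method is optimal up to an absolute constant factor.
Some bound on the states is needed:
with $n^{O(n)}$ states a verifier can memorise the wiring and certify every query at cost $2m^2n$.

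\begin{theorem} \label{thm:sum}
For all integers $m\geq2$ and $t\geq1$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$.
For every sound verifier with at most $n^{\gamma n}$ states there is a network $\pi$ such that
every run on $\omega(\pi)$ of cost at most $tn$ certifies at most $(8t+1)n/m$ queries.
\end{theorem}
\begin{proof}
Put
\[
T=\lceil2t(m+1)/\delta\rceil,\qquad M=m^3\,2^{T+m},\qquad \gamma=\frac1{2MT},\qquad u=\lceil n/M\rceil .
\]
Call a network $\pi$ \emph{easy} if it is sparse and some run on $\omega(\pi)$ of cost at most $tn$
certifies more than $(8t+1)n/m$ queries.
Fix one such run $\rho(\pi)$ for each easy network.
By Lemma~\ref{lem:sparse} it suffices to bound the fraction of easy networks by a quantity
that tends to $0$ and does not depend on the verifier.

\smallskip\noindent
\emph{Step 1: many certified queries are never compared with one of their edges.}
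Let $\pi$ be easy.
For large $n$ we have $T\lfloor\delta n/(m+1)\rfloor\geq tn$.
So we can cut $\rho(\pi)$ into $T$ consecutive segments, possibly empty,
each with at most $\delta n/(m+1)$ assertions.
Let $Y_s$ be the set of wires mentioned in segment $s$.
Then $\sum_s|Y_s|\le tn$.

For an edge $e$, join two members of $V_e$ whenever they lie in a common $Y_s$,
and let $K_e$ be the component of $e$ in the resulting graph.
Replacing each clique $Y_s\cap V_e$ by a path does not change the components,
so $|K_e|-1\le\sum_s\max(|Y_s\cap V_e|-1,0)$.
By Lemma~\ref{lem:overlap},
\[
\sum_e(|K_e|-1)\;\le\;\sum_s\ov(Y_s)\;\le\;8tn .
\]
Each route has $m$ edges, so there are more than $(8t+1)n$ pairs $(e,c)$ for which $y(e,c)$ is certified.
For more than $n$ of these pairs, therefore, $y(e,c)\notin K_e$.

The \emph{type} of such a pair, where $e=e_{j,a,i}$, is $(j,a,c,S,J)$ with
\[
S=\{s\in[T]\mid Y_s\cap K_e\neq\emptyset\},\qquad J=\{c'\in[m]\mid y(e,c')\notin K_e\}.
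\]
There are at most $M$ types, and pairs of the same type have different indices $i$.
So we can choose a type $(j,a,c,S,J)$, and a set $U$ of $u$ indices $i$ for which $(e_{j,a,i},c)$ has that type.
Write $e_i$ for $e_{j,a,i}$, and put
\[
Z_0=\{e_i\mid i\in U\}\cup\{y(e_i,c')\mid i\in U,\ c'\notin J\},\qquad
Z_1=\{y(e_i,c')\mid i\in U,\ c'\in J\}.
\]
If $Y_s$ meets $K_e$ then $Y_s\cap V_e\subseteq K_e$. Hence:
\begin{enumerate}
\item[(a)] segments $s\in S$ mention no wire of $Z_1$;
\item[(b)] segments $s\notin S$ mention no wire of $Z_0$;
\item[(c)] $c\in J$, and the run certifies $y(e_i,c)$ for every $i\in U$.
\end{enumerate}
The \emph{signature} of $\pi$ consists of the chosen type, the set $U$,
and the $T$ states at which the segments end.
There are at most $M\,2^n\,n^{\gamma nT}$ signatures.

\smallskip\noindent
\emph{Step 2: splicing two runs.}
Let $\pi$ and $\pi'$ be easy networks with the same signature,
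and suppose that they differ only in the values of the permutation $\pi_{j,a}$ on $U$.
They agree below level $j$, so they define the same queries $y(e_i,c')$ and the same sets $Z_0$ and $Z_1$.
A route that avoids the edges $e_i$, $i\in U$, is the same in both networks.
So $\omega(\pi)$ and $\omega(\pi')$ differ only on wires in $Z_0\cup Z_1$.

For each $c'$, the queries $y(e_i,c')$ lie in one bundle, and different values of $c'$ give different bundles.
Let $\omega^*$ be the wiring that takes the permutations of the bundles with $c'\in J$ from $\omega(\pi')$,
and all its other permutations from $\omega(\pi)$.
Then $\omega^*$ differs from $\omega(\pi)$ only on $Z_1$, and from $\omega(\pi')$ only on $Z_0$.
Its network is $\pi$.

Take segment $s$ from $\rho(\pi)$ if $s\in S$, and from $\rho(\pi')$ otherwise.
The segments join up, because the two runs have the same states at the boundaries.
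By (a) for $\pi$ and (b) for $\pi'$, all their assertions hold in $\omega^*$.
We obtain a run on $\omega^*$ that ends in the same state as $\rho(\pi)$.
By (c) and soundness, $y(e_i,c)$ is true in $\omega^*$ for every $i\in U$.

Since $c\in J$, the target of $y(e_i,c)$ in $\omega^*$ is the end of its route in $\pi'$.
So that end is one of at most $m^m$ vertices that are reachable in $\pi$ by $m$ edges from the source of $y(e_i,c)$.
The end determines $\pi'_{j,a}(i)$,
because it is obtained from this value by permutations at levels above $j$, which are those of $\pi$.
Thus, given $\pi$, there are at most $m^m$ possibilities for each value $\pi'_{j,a}(i)$,
and at most $m^{mu}$ possibilities for $\pi'$.

\smallskip\noindent
\emph{Step 3: counting.}
Fix a signature.
Put two networks in the same class if they differ only in the values of $\pi_{j,a}$ on $U$.
Each class has $u!$ members, and by Step 2 at most $m^{mu}$ of them are easy with this signature.
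We have $2^n\le2^{Mu}$, $n^{\gamma nT}\le n^{u/2}$, and $u!\geq(u/3)^u\geq(n/(3M))^u$.
So the fraction of networks that are easy is at most
\[
M\,2^n\,n^{\gamma nT}\,\frac{m^{mu}}{u!}\;\le\;M\left(\frac{3M\,2^M m^m}{\sqrt n}\right)^{u},
\]
which tends to $0$.
\qed
\end{proof}

\section{Limits of Defeasible Logics} \label{sect:limits}

It remains to write a wiring as a taxonomy.
We define a scheme $I$, for each $m$ and $n$.

Every query $y$ has a fact $p_y$ and a conflict $p_y\Rightarrow\neg f_y$, $b_y\Rightarrow f_y$.
Every vertex $(j,i)$ is represented by a chain of strict rules through new atoms,
first its \emph{entries} and then its \emph{exits}.
\begin{itemize}
\item
If $j>0$ there is an entry $\mi{right}(\beta,i)$ for each bundle $\beta$ of edges at level $j$.
If $j=0$ there is an entry for each query $y$ with source $(0,i)$, and a strict rule from $p_y$ to that entry.
\item
If $j<m$ there is an exit $\mi{left}(\beta,i)$ for each bundle $\beta$ of edges at level $j+1$.
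If $j=m$ there is an exit $\mi{right}(\beta,i)$ for each bundle $\beta$ of queries.
\end{itemize}
Finally, for a query $y=(\beta,i)$ we put $\mi{left}(\beta,i)=b_y$.

The chain of a query is reversed, so in $I_\ell[\omega]$ it leads from the target of $y$ to $b_y$.
Every vertex is reachable from some vertex $(0,i)$, so every $b_y$ is reachable from a fact.
Thus $I_\ell[\omega]$ is an inheritance theory,
and the conflict of $y$ is a Tweety triangle exactly when $y$ is true in $\omega$.
Each atom occurs in at most three rules, and there are $O(\ell m^2n)$ literals.

We can now prove the main result.
Recall that defeasible logics are those of Section~\ref{sect:DL}:
they read the proof through membership tests, and their pre-defined sets are stratified closures of stable logics.

\begin{theorem} \label{thm:main}
Let $+d$ be a skeptical tag of a defeasible logic, and let $\varepsilon>0$.
There is an inheritance theory in which every atom occurs in at most three rules,
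every conflict is a Tweety triangle,
and no proof settles more than a fraction $\varepsilon$ of the conflicts.

If the logic is stable, then $+d\,\neg f$ is a consequence for at most a fraction $\varepsilon$ of the conflicts of this theory.
\end{theorem}
\begin{proof}
Take $k$ and $\ell$ from Proposition~\ref{prop:sim}; they depend only on the logic.
Choose $m\geq2$ with $65k\ell/m\le\varepsilon$, put $t=8k\ell m^2$, and take $\gamma$ from Theorem~\ref{thm:sum}.

Consider the branching program that Proposition~\ref{prop:sim} gives for the scheme $I$.
Let a state certify $y$ if its label contains $+d\,\neg f_y$.
This verifier is sound, because $+d$ is skeptical.
It has $2^{O(n)}$ states, which is at most $n^{\gamma n}$ for large $n$, and all its runs have cost at most $tn$.
By Theorem~\ref{thm:sum} there is a network $\pi$ such that no proof from $I_\ell[\omega(\pi)]$ settles more than
\[
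\frac{(64k\ell m^2+1)\,n}{m}\;\le\;\frac{65k\ell}{m}\cdot m^2n\;\le\;\varepsilon\, m^2n
\]
of the $m^2n$ conflicts.
All of them are triangles, since the wiring is exact.
In a stable logic one proof contains every consequence, which gives the last statement.
\qed
\end{proof}

For unstable logics, Theorem~\ref{thm:main} limits only what can be done in one proof.
But a conclusion that depends on all the conflicts must itself have a single proof,
and this limits the consequences too.

The same argument applies to floating conclusions \cite{MS91},
which hold in every extension of a theory although for different reasons.
Consider a theory with consistent facts, no defeaters and no priorities.
Start from the facts, and repeatedly add the head of a rule whose body is present,
unless the complement of the head is present.
The sets to which nothing new can be added are the \emph{extensions}.
They correspond to Reiter's extensions \cite{Reiter80} when each rule is read as a normal default.
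A theory is \emph{acyclic} if no atom depends on itself through the rules.

\begin{theorem} \label{thm:single}
No defeasible logic has a tag $+d$ with either of the following properties.
\begin{enumerate}
\item
For every inheritance theory $D$, the conclusion $+d\,g$ is a consequence of $D^\wedge$
iff every conflict of $D$ is a Tweety triangle.
\item
For every acyclic theory with consistent facts, no defeaters, no priorities, and fewer extensions than rules,
$+d\,q$ is a consequence iff $q$ lies in every extension.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we give schemes $B$, with $O(m^2n)$ literals, for which the property implies that
$+d\,g$ is a consequence of $B_\ell[\omega]$ iff all queries are true in $\omega$.
This is impossible, for the following reason.
Take $k$ and $\ell$ from Proposition~\ref{prop:sim}, and choose $m>65k\ell$ and $t=8k\ell m^2$.
In the branching program for $B$, let a state certify all queries if its label contains $+d\,g$, and none otherwise.
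This verifier is sound and has $2^{O(n)}$ states.
On every exact wiring, some run of cost at most $tn$ certifies $m^2n>(8t+1)n/m$ queries.
For large $n$ this contradicts Theorem~\ref{thm:sum}.

For part 1, let $B$ be $I$ together with the strict rule from all the literals $\neg f_y$ to $g$.

For part 2, delete the facts and conflicts from $I$, and list the queries as $y_1,\ldots,y_s$.
Take new atoms $g,v_0,\ldots,v_s$.
Add the fact $v_0$, the rule $v_s\rightarrow g$, and for $1\le h\le s$ the rules
\[
v_{h-1}\Rightarrow p_{y_h}\qquad
v_{h-1}\Rightarrow\neg p_{y_h}\qquad
\neg p_{y_h}\rightarrow v_h\qquad
p_{y_h},b_{y_h}\rightarrow g .
\]
Then $B_\ell[\omega]$ is acyclic and has exactly $s+1$ extensions.
One contains every $\neg p_y$, and hence $v_s$ and $g$.
For each $h$ there is one that contains $\neg p_{y_1},\ldots,\neg p_{y_{h-1}}$ and $p_{y_h}$, and no other atom $p_y$.
This extension contains $g$ iff $b_{y_h}$ is reachable from $p_{y_h}$, that is, iff $y_h$ is true in $\omega$.
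\qed
\end{proof}

A negative tag is meant to establish that a positive conclusion cannot be proved.
For a stable logic a complete rule of this kind is available:
append $-d\,q$ if $+d\,q$ is not in the closure.
For an unstable logic there may be none, whether or not it follows the Principle of Strong Negation \cite{Maher24}.

\begin{corollary} \label{cor:neg}
There is a defeasible logic $L$ with a tag $+d$ for which no defeasible logic has a tag that is derivable,
on every theory, for exactly those literals $q$ such that $+d\,q$ is not a consequence in $L$.
\end{corollary}
\begin{proof}
Take the tag $+\mi{dia}$ of Example~\ref{ex:hyp}.
The conclusion $+\mi{dia}\,g$ fails to be a consequence of $D^\wedge$ iff every conflict of $D$ is a triangle.
Now apply part 1 of Theorem~\ref{thm:single}.
\qed
\end{proof}

The examples of Section~\ref{sect:spec} show why the theorems take the form they do.
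By Proposition~\ref{prop:forest}, the taxonomies in Theorem~\ref{thm:main} cannot be forests.
The tag $+\mi{tri}$ shows that stability is needed in the second statement of that theorem.
Finally, the restriction on pre-defined sets cannot be dropped.
Suppose that the set $Z$ of all $+\mi{tri}$ consequences were allowed as a pre-defined set.
Then the inference rule
\begin{center}
$+d\,q$ may be appended to $P$ if $\exists r\in R[q]\ \forall x\in A(r)\ \ {+\mi{tri}}\,x\in Z$
\end{center}
would have property 1 of Theorem~\ref{thm:single}.
The set $Z$ collects the results of unboundedly many proofs from different hypotheses,
much as Nute's test for specificity uses a subsidiary derivation for each comparison of rules.

\section{Conclusion} \label{sect:conc}

Defeasible logics with finitely many tags, membership tests and stable closures cannot in general
derive and combine the priorities that specificity determines, nor capture the intersection of extensions.
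Instability, counting and arithmetic do not help.
Within this class, therefore, a superiority relation is more than a convenience:
it supplies information that is implicit in the taxonomy but that no single proof can always recover.
A notion of defeasible logic that is to include specificity needs a further resource,
and the ability to consult many hypothetical proofs is one that suffices for the theories studied here.

Several questions remain open:
\begin{itemize}
\item
whether the results extend to conditions that read positions in a proof of linear length,
which can record $\Theta(n\log n)$ bits and so escapes Theorem~\ref{thm:sum}
\item
for which classes of taxonomies, beyond forests, one proof can settle every triangle
\item
how fast the number of tags must grow with the size of the theory if every triangle is to be settled
\item
whether repeatedly collecting the consequences of unstable logics gives a strict hierarchy
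\end{itemize}

\end{document}
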